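# Delimiting an Oracle for Lagrangian Decomposition via Rectangle Coverings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knobloch's oracle for Lagrangian decomposition detects infinite values of the dual function by minimizing the gradient norm of the Lagrangian. It needs Lagrange multipliers for the subproblems, and it needs this minimum to be attained. Both hold for all convex quadratic programs. We show that for real-analytic data these two requirements force the closure of the dual domain to be a polyhedron. For infinitely differentiable data every nonempty closed convex subset of the orthant can occur.

We then count the non-dualized constraints needed to obtain a given full-dimensional polytope in the open orthant as the dual domain, with any number of primal variables. For polynomial data the answer is the extension complexity. For analytic data it is at least the rectangle covering number. This bound is exact for every polytope if the oracle uses the $\ell_1$-norm. With the Euclidean norm it is exact for simple polytopes, and exact up to an additive $O(m^2\log N)$ for all polytopes of dimension $m$ with $N$ facets. In particular, the perfect matching polytope needs exponentially many polynomial constraints but only polynomially many analytic ones.

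**MSC:** 90C25, 90C46, 90C06, 52B05

**Keywords:** decomposition methods, convex programming, dual domain, faithfully convex functions, rectangle covering number, extension complexity.

## 1 Problem Setting and Assumptions

Our subject is the program

$$(P)\begin{cases} f(x)\to\inf\limits_x\\ g(x)\le 0\\ h(x)\le 0\\ x\in\mathbb R^n\end{cases}$$

with $m\ge1$ *coupling constraints* $g_i$ and $p\ge 0$ *block constraints* $h_j$. All functions are convex and differentiable on $\mathbb R^n$. We suppose that the optimal value is finite and that some $\bar x$ satisfies $g(\bar x)<0$, $h(\bar x)\le0$.

Dualizing the coupling constraints gives

$$\varphi(\lambda):=\inf_{h(x)\le0}\{f(x)+\langle\lambda,g(x)\rangle\},\qquad \operatorname{dom}\varphi:=\{\lambda\ge0:\varphi(\lambda)>-\infty\}.$$

We call this minimization the *subproblem* at $\lambda$, and $\operatorname{dom}\varphi$ the *dual domain*.

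The level method of [2] can maximize $\varphi$ without knowing its domain, provided an oracle recognizes points outside the domain and cuts them off. Knobloch [7] built such an oracle. For $w=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p$ write

$$L_w:=f+\langle\lambda,g\rangle+\langle\mu,h\rangle,\qquad \pi(w):=\lambda,$$

and for $q\in\{1,2\}$ put

$$\sigma_q(\lambda):=\inf_{x\in\mathbb R^n,\ \mu\ge0}\|\nabla L_{(\lambda,\mu)}(x)\|_q. \tag{1}$$

The oracle evaluates the indicator function $\eta=\sigma_2^2$. If the value is positive, the gradient of $\eta$ supplies a cut. Otherwise the subproblem is solved. For quadratic programs, [7] also proposes $\sigma_1$ in place of $\eta$. We treat both norms.

The oracle rests on the following hypotheses (Assumptions 2, 5 and 11 and Section 4.4 of [7]).

**Assumption 1** *For each $\lambda\in\operatorname{dom}\varphi$ there is $\mu\ge0$ with $\varphi(\lambda)=\inf_x L_{(\lambda,\mu)}(x)$.*

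This holds if $h$ is affine or satisfies Slater's condition.

**Assumption 2** *The infimum (1) is attained for each $\lambda\ge0$.*

**Assumption 3** *The function $(\sigma_q)^q$ is convex on $\mathbb R^m$, and the subproblem has an optimal solution for each $\lambda\in\operatorname{dom}\varphi$.*

We call $(P)$ *$q$-admissible* if all three assumptions hold. Convex quadratic programs are admissible [7, Section 5]. We measure how far the oracle reaches beyond them by the dual domains that admissible programs can have, and by the number of block constraints needed to produce them.

## 2 Dual Domains and Rectangle Coverings

Throughout, $D$ is an $m$-dimensional polytope in the interior of $\mathbb R^m_+$, and $N$ is the number of its facets. Every polytope of positive dimension has an affine copy of this kind.

The *extension complexity* $\operatorname{xc}(D)$ is the least number of inequalities describing a polyhedron that has $D$ as an affine image.

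A *rectangle* is a product $R\times C$ of a set of facets and a set of vertices such that no vertex in $C$ lies on a facet in $R$. The *rectangle covering number* $\operatorname{rc}(D)$ is the least number of rectangles covering all non-incident pairs of a facet and a vertex.

The inequality $\operatorname{rc}(D)\le\operatorname{xc}(D)$ goes back to Yannakakis [11], and the gap can be exponential by Rothvoß [10]. Fiorini, Kaibel, Pashkovich and Theis [3] characterized $\operatorname{rc}(D)$ through embeddings of the face lattice. Related embeddings for conic lifts appear in [5]. In these works $\operatorname{rc}(D)$ serves as a lower bound on the size of formulations. We know of no earlier class of convex programs for which it is the exact number of constraints needed.

Let $p_q^{\rm pol}(D)$, $p_q^{\rm an}(D)$ and $p_q^{\infty}(D)$ be the least $p$ for which some $q$-admissible program has $\operatorname{dom}\varphi=D$, where $f,g,h$ are polynomial, real-analytic and of class $C^\infty$, respectively. The number $n$ of variables is not restricted.

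**Theorem 4** *For every $m$-dimensional polytope $D\subset\operatorname{int}\mathbb R^m_+$ with $N$ facets the following holds.*

*(a) $p_1^{\rm an}(D)=\operatorname{rc}(D)$.*

*(b) $\operatorname{rc}(D)\le p_2^{\rm an}(D)\le\operatorname{rc}(D)+3(m+2)^2\ln N$. If $D$ is simple, then $p_2^{\rm an}(D)=\operatorname{rc}(D)$.*

*(c) $p_q^{\rm pol}(D)=\operatorname{xc}(D)$ and $p_q^\infty(D)=0$ for $q=1,2$.*

Section 3 proves the lower bounds in (a) and (b). It also shows that, for analytic data, only domains with polyhedral closure can occur. Section 4 gives the matching constructions. Part (c) is proved in Section 5.

## 3 Restrictions Imposed by the Oracle

### 3.1 Convexity of the Indicator Function

The function minimized in (1) need not be quasi-convex [7, Example 10], and convexity of its optimal value is assumed in [7]. On the orthant no assumption is needed.

**Proposition 5** *For every program $(P)$ the function $\sigma_q$ is finite and convex on $\mathbb R^m_+$.*

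*Proof.*
The conjugate $L_w^*(z)=\sup_x\{\langle z,x\rangle-L_w(x)\}$ is a supremum of affine functions of $(z,w)$. Hence

$$M:=\{(z,w):w\ge0,\ L_w^*(z)<\infty\}$$

is convex. For $w\ge0$ the range of $\nabla L_w$ lies in $\operatorname{dom}L_w^*$ and contains its relative interior [8, Theorem 23.4 and Corollary 23.5.1]. Therefore

$$\sigma_q(\lambda)=\inf_{z,\mu}\{\|z\|_q:(z,\lambda,\mu)\in M\}\qquad\forall\lambda\ge0. \tag{2}$$

The right-hand side is convex in $\lambda$. Finiteness is clear from (1). ■

Define

$$W:=\{w\ge0: L_w\text{ has a minimizer on }\mathbb R^n\}.$$

The next statement is the content of Theorems 3 and 6 in [7].

**Corollary 6** *Under Assumptions 1 and 2,*

$$\operatorname{dom}\varphi=\{\lambda\ge0:\sigma_q(\lambda)=0\}=\pi(W). \tag{3}$$

*Proof.*
If $\lambda\in\operatorname{dom}\varphi$, Assumption 1 gives $\mu$ with $(0,\lambda,\mu)\in M$, so $\sigma_q(\lambda)=0$ by (2). If $\sigma_q(\lambda)=0$, Assumption 2 gives a stationary point of some $L_{(\lambda,\mu)}$, so $\lambda\in\pi(W)$. Finally, $\pi(W)\subset\operatorname{dom}\varphi$ by weak duality. ■

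### 3.2 Multipliers of Analytic Programs

For a finite convex function $F$ let $V(F)$ be the set of directions $d$ for which there is a number $\ell_F(d)$ with

$$F(x+td)=F(x)+t\,\ell_F(d)\qquad\forall x\in\mathbb R^n,\ t\in\mathbb R.$$

This is a subspace, and $\ell_F$ is linear on it. If $F$ is affine on a single whole line, the direction of that line belongs to $V(F)$ [8, Theorem 8.8].

The function $F$ is *faithfully convex* if it is affine on a nondegenerate segment only when it is affine on the whole line through that segment. Analytic convex functions have this property by the identity theorem. Rockafellar [9] studied the duals of faithfully convex programs, and the next lemma is in the spirit of that work.

For $w\ge0$ let $V_w$ be the intersection of $V(f)$ with the spaces $V(F)$ of all constraint functions $F$ that have a positive multiplier in $w$. A sum of convex functions is affine on a segment only if each term is. For faithfully convex data we therefore have

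$$L_w\text{ is affine on }[x,x+d]\ \Longrightarrow\ d\in V_w. \tag{4}$$

Let $E_w$ be the set of all $w'=(\lambda',\mu')\in\mathbb R^{m+p}$ such that $\operatorname{supp}w'\subset\operatorname{supp}w$ and

$$\ell_f(d)+\sum_i\lambda_i'\ell_{g_i}(d)+\sum_j\mu_j'\ell_{h_j}(d)=0\qquad\forall d\in V_w, \tag{5}$$

where the sums run over the support of $w$. The set $E_w$ is affine, and (5) says that $L_{w'}$ is constant along $V_w$.

**Lemma 7** *Let the data be faithfully convex, and let $w\in W$.*

*(a) Every $w'\in W$ with $\operatorname{supp}w'\subset\operatorname{supp}w$ lies in $E_w$.*

*(b) $W$ contains a neighbourhood of $w$ relative to $E_w$.*

*(c) $W$ is convex.*

*Proof.*
(a) The function $L_{w'}$ is affine along $V_w$ and bounded below, so it is constant along $V_w$.

(b) By (a), $L_w$ has a minimizer $x^0$ in $V_w^\perp$. By (4) it has no other minimizer in that subspace. Thus

$$L_w(x)>L_w(x^0)\qquad\text{for all }x\in V_w^\perp\text{ with }\|x-x^0\|_2=1. \tag{6}$$

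Let $w'\in E_w$ be close to $w$. Then $w'\ge0$, and by compactness (6) also holds for $L_{w'}$. Hence the convex function $L_{w'}$ attains its minimum over $V_w^\perp$. Since it is constant along $V_w$, we get $w'\in W$.

(c) From (6) and convexity we obtain constants $c>0$ and $c'$ with

$$L_w(x)\ge c\operatorname{dist}(x,V_w)-c'\qquad\forall x\in\mathbb R^n.$$

Let $w'\in W$ and $0<t<1$. The function $tL_w+(1-t)L_{w'}$ is constant along $V:=V_w\cap V_{w'}$. It is coercive on $V^\perp$, because $\operatorname{dist}(\cdot,V_w)+\operatorname{dist}(\cdot,V_{w'})$ is a norm there. So it has a minimizer. ■

For a nonempty face $\Phi$ of the convex set $\pi(W)$, let $J(\Phi)$ be the union of the supports of all $w\in W$ with $\pi(w)\in\Phi$.

**Lemma 8** *Let the data be faithfully convex. For every $w'\in W$,*

$$\pi(w')\in\Phi\iff\operatorname{supp}w'\subset J(\Phi).$$

*In particular, $J(\Phi)$ determines $\Phi$.*

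*Proof.*
Only the implication from right to left needs proof. Averaging finitely many points gives $w\in W$ with $\pi(w)\in\Phi$ and $\operatorname{supp}w=J(\Phi)$. By Lemma 7(a) and (b), the point $w'':=w+t(w-w')$ lies in $W$ for small $t>0$. Now $\pi(w)$ is a convex combination of $\pi(w')$ and $\pi(w'')$ with positive weights. As $\Phi$ is a face, $\pi(w')\in\Phi$. ■

### 3.3 Shape of the Domain and Lower Bounds

**Theorem 9** *Let the data be faithfully convex, and let Assumptions 1 and 2 hold. Then the closure of $\operatorname{dom}\varphi$ is a polyhedron with at most $m+2^p$ facets.*

*Proof.*
Put $X:=\operatorname{dom}\varphi=\pi(W)$. Let $I$ be the set of coordinates that do not vanish identically on $X$, and let

$$O:=\{\lambda:\lambda_i>0\text{ for }i\in I,\ \lambda_i=0\text{ for }i\notin I\}.$$

Then $\operatorname{ri}X\subset O$. By Proposition 5, $\sigma_q$ is continuous on the relatively open set $O$. With (3) this gives $\overline X\cap O=X\cap O$.

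If a face $\Phi$ of $X$ meets $O$, the $\lambda$-indices in $J(\Phi)$ are exactly those in $I$. By Lemma 8 there are at most $2^p$ such faces. For each of them other than $X$, choose an affine function that vanishes on the face and is positive on $\operatorname{ri}X$. Add the coordinate functions $\lambda_i$, $i\in I$.

We now have at most $m+2^p$ affine functions, all positive on $\operatorname{ri}X$. At each relative boundary point of $\overline X$ one of them vanishes. Indeed, such a point either lies outside $O$, or it lies in $X\cap O$ and hence in a proper face of $X$ that meets $O$.

Suppose all these functions are nonnegative at a point $\lambda\in\operatorname{aff}X\setminus\overline X$. The open segment from a point of $\operatorname{ri}X$ to $\lambda$ meets the relative boundary, yet all the functions are positive on this segment. This contradiction shows that they describe $\overline X$ within $\operatorname{aff}X$. ■

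**Example 10** *For $f(x)=\sqrt{1+x_1^2+x_2^2}$, $g(x)=(-x_1-1,\,-x_2-1)$ and $p=0$, the dual domain is a quarter of the unit disc. By Theorem 9, no analytic program with this dual domain is admissible, however many variables and block constraints it has.*

The closure in Theorem 9 cannot be omitted. For $f(x)=x$, $g(x)=x^2-1$ and $p=0$, Assumptions 1 and 2 hold and the domain is $(0,\infty)$.

**Theorem 11** *Let the data be faithfully convex, and suppose $\pi(W)=D$. This is the case if Assumptions 1 and 2 hold and $\operatorname{dom}\varphi=D$. Then*

$$p\ge\operatorname{rc}(D). \tag{7}$$

*If the coordinates of the vertices of $D$ generate a field of transcendence degree $\delta$ over $\mathbb Q$, then also*

$$(m+p+1)(n+1)^2\ge4\delta. \tag{8}$$

*Proof.*
For each vertex $v$ choose $w^v=(v,\mu^v)\in W$. For $j=1,\dots,p$ let $C_j$ be the set of vertices with $\mu^v_j>0$. Let $R_j$ be the set of facets $\Phi$ for which $J(\Phi)$ does not contain the index of $\mu_j$.

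Since $D$ lies in the open orthant, every $J(\Phi)$ contains all $\lambda$-indices. Lemma 8 therefore says that $v\notin\Phi$ if and only if $(\Phi,v)\in R_j\times C_j$ for some $j$. This proves (7).

For (8) we adapt the argument of [4, Theorem 3]. For each of the $m+p+1$ functions $F$ in $(P)$, the graph of $\ell_F$ is a subspace of $\mathbb R^{n+1}$. If its dimension is $k$, its basis in reduced echelon form has at most $k(n+1-k)\le(n+1)^2/4$ entries other than $0$ and $1$. Let $\mathbb K$ be the field generated by all these entries.

By (5), each $E_{w^v}$ is the solution set of a consistent linear system over $\mathbb K$. It thus contains a point with coordinates in $\mathbb K$. Since $v$ is an extreme point of $\pi(W)$, Lemma 7(b) gives $\pi(E_{w^v})=\{v\}$. Hence all vertices lie in $\mathbb K^m$, and (8) follows. ■

## 4 Realization of a Prescribed Domain

### 4.1 Construction of the Program

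Write $D=\{\lambda\in\mathbb R^m:s(\lambda)\ge0\}$, where $s(\lambda)=b-A\lambda\in\mathbb R^N$ has one component for each facet. Fix $\lambda^0\in\operatorname{int}D$ and scale the inequalities so that $s(\lambda^0)=\mathbb 1$, the vector of ones. For $t\ge0$ we then have

$$s(\lambda)+t\mathbb 1=(1+t)\,s(\lambda'),\qquad\lambda':=\frac{\lambda+t\lambda^0}{1+t}. \tag{9}$$

Let $R_1,\dots,R_p$ be nonempty subsets of $\{1,\dots,N\}$. Call a set *generated* if it is a union of some of the $R_j$. The empty union is allowed. We require that

$$\operatorname{supp}s(\lambda)\text{ is generated for every }\lambda\in D. \tag{10}$$

The sets $R_j$ of any rectangle covering $\{R_j\times C_j\}$ satisfy (10). For a vertex $v$, the support of $s(v)$ is the union of the $R_j$ with $v\in C_j$. For any other point of $D$, the support is a union of supports of vertices. So (10) can be met with $p=\operatorname{rc}(D)$, and it remains true if further sets are added.

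We use the analytic convex function

$$\theta(t):=\int_0^t\left(\tau+\sqrt{1+\tau^2}\right)d\tau.$$

Its derivative is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. Moreover, $\theta(t)\to-\infty$ as $t\to-\infty$, because $\theta'(t)\ge1/(1+2|t|)$ for $t\le0$.

Let $B$ be an invertible $N\times N$ matrix, to be chosen later. With $x\in\mathbb R^N$ and $u:=B^\top x$, our program is

$$(P_R)\begin{cases}-\langle b,u\rangle\to\inf\limits_x\\ A^\top u-\mathbb 1\le0\\ \sum\limits_{i\in R_j}\theta(u_i)-1\le0,\quad j=1,\dots,p.\end{cases}$$

The linear inequalities are the coupling constraints. The point $x=0$ satisfies all constraints strictly, so Assumption 1 holds.

### 4.2 Solvability of the Subproblems

**Lemma 12** *Under (10), the dual domain of $(P_R)$ is $D$. There is a bounded set that contains an optimal solution of the subproblem for every $\lambda\in D$.*

*Proof.*
Put $s=s(\lambda)$. The subproblem amounts to maximizing $\langle s,u\rangle$ under the block constraints. If $s_i<0$ for some $i$, the feasible points $u=-te_i$, $t\to\infty$, show that it is unbounded.

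Let $\lambda\in D$ and $S:=\operatorname{supp}s$. Consider the relaxation that keeps only the variables $u_i$ with $i\in S$ and the constraints with $R_j\subset S$. By (10) these sets $R_j$ cover $S$.

The quotient $\theta(t)/t$ tends to $\infty$ as $t\to\infty$ and to $0$ as $t\to-\infty$. So every feasible ray of the relaxation has a direction $d\le0$, $d\ne0$, and then $\langle s,d\rangle<0$. The upper level sets are therefore compact, and an optimal solution $u$ exists. By Slater's condition it has multipliers $\mu_j\ge0$, which vanish for inactive constraints and satisfy

$$s_i=\theta'(u_i)\sum_{j:\ i\in R_j\subset S}\mu_j\qquad\forall i\in S. \tag{11}$$

Set $u_i:=-t$ for $i\notin S$. Each omitted constraint contains such an index, so it holds for large $t$. This gives an optimal solution of the subproblem and proves $\operatorname{dom}\varphi=D$.

The required $t$ depends only on a bound for the $u_i$, $i\in S$. It remains to bound these uniformly. Suppose they are unbounded along a sequence of points of $D$. Passing to a subsequence, we may assume that $S$ and the ordering of the $s_i$ are fixed, and that each $u_i$, $i\in S$, converges in $[-\infty,\infty]$. We may also assume that the finitely many choices below do not vary along the sequence.

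(i) *If $u_i\to-\infty$, there is $k$ with $u_k\to\infty$ and $s_k/s_i\to\infty$.* Take the largest multiplier $\mu_j$ in the sum (11). It is positive, so constraint $j$ is active. Hence $u_k\to\infty$ for some $k\in R_j$. By (11),

$$\frac{s_k}{s_i}\ge\frac{\theta'(u_k)}{p\,\theta'(u_i)}\to\infty.$$

(ii) *If $u_k\to\infty$, there is $i$ with $u_i\to-\infty$ and $s_i\ge c\,s_k$, where $c>0$ is a constant.* Write $\lambda=\sum_v\alpha_vv$ as a convex combination of vertices. Choose $v$ with the largest $\alpha_vs_k(v)$. Then $s_k(v)>0$, and $\alpha_v$ is at least a fixed positive multiple of $s_k$. By (10) there is $j$ with $k\in R_j\subset\operatorname{supp}s(v)\subset S$. Every $i\in R_j$ satisfies $s_i\ge\alpha_vs_i(v)\ge c\,s_k$. Constraint $j$ forces $u_i\to-\infty$ for one of them.

By (i), some coordinate tends to $+\infty$. Among these coordinates choose $k$ with the largest $s_k$. Applying (ii) and then (i) gives $k'$ with $u_{k'}\to\infty$ and $s_{k'}/s_k\to\infty$, a contradiction. ■

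By weak duality, the optimal value of $(P_R)$ is finite.

### 4.3 Attainment in the Indicator Problem

**Lemma 13** *Under (10), the program $(P_R)$ satisfies*

$$\sigma_q(\lambda)=\min_{y\ge0}\|B(y-s(\lambda))\|_q\qquad\forall\lambda\in\mathbb R^m. \tag{12}$$

*It is $q$-admissible if, for every $\lambda\notin D$, problem (12) has a minimizer with generated support.*

*Proof.*
We have $\nabla L_w(x)=B(y-s(\lambda))$, where

$$y_i=\theta'(u_i)\sum_{j:\ i\in R_j}\mu_j.$$

As $x$ and $\mu\ge0$ vary, the numbers $\theta'(u_i)$ take all positive values independently. So $y$ runs through exactly the nonnegative vectors with generated support. By (10) at $\lambda^0$, these include all positive vectors. This proves (12), and (12) shows that $\sigma_q$ and its square are convex on $\mathbb R^m$. With Lemma 12 we get Assumption 3.

The infimum (1) is attained whenever (12) has a minimizer with generated support. For $\lambda\in D$, the vector $y=s(\lambda)$ is one. ■

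A rectangle covering controls only the supports that occur on $D$. We now choose $B$ so that the points outside $D$ produce no new supports, or only very special ones.

**Theorem 14** *For $q=1$ there is $B$ such that $(P_R)$ is admissible with $p=\operatorname{rc}(D)$.*

*Proof.*
Take the $R_j$ from a smallest rectangle covering. Let $B^{-1}$ have the columns $\mathbb 1,e_2,\dots,e_N$. Then $\|Bz\|_1\ge\|z\|_\infty$ for all $z$, and $\|B\mathbb 1\|_1=1$.

Let $\lambda\notin D$ and $t:=-\min_is_i(\lambda)>0$. Every $y\ge0$ has $\|y-s(\lambda)\|_\infty\ge t$, so $y:=s(\lambda)+t\mathbb 1$ solves (12). By (9), $y$ is a positive multiple of $s(\lambda')$, and $\lambda'\in D$ because $y\ge0$. Its support is generated by (10). ■

In the Euclidean norm the minimizer is unique. We control it by making one positive direction much cheaper than all others.

**Theorem 15** *For $q=2$ the sets $R_j$ and the matrix $B$ can be chosen such that $(P_R)$ is admissible and*

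$$p\le\operatorname{rc}(D)+3(m+2)^2\ln N.$$

*If $D$ is simple, one can take $p=\operatorname{rc}(D)$.*

*Proof.*
Start with the sets $R_j$ of a smallest rectangle covering. For a vector $a\ge\mathbb 1$ and $\varepsilon>0$ put

$$B:=(aa^\top+\varepsilon I)^{-1/2}.$$

Let $\lambda\notin D$, let $y$ solve (12), and let $T:=\{i:y_i=0\}$. The optimality conditions say that $\kappa:=B^2(y-s(\lambda))$ is nonnegative and supported in $T$. Since $y\neq s(\lambda)$, we have $\kappa\ne0$ and $T\ne\emptyset$. With $t:=\langle a,\kappa\rangle>0$ we obtain

$$y=s(\lambda)+ta+\varepsilon\kappa,\qquad0\le\kappa\le t\mathbb 1. \tag{13}$$

We must arrange that the complement of $T$ is generated.

*Simple polytopes.* Take $a=\mathbb 1$. By (9) and (13), $(1+t)s(\lambda')=y-\varepsilon\kappa$. Hence $\lambda'$ belongs to

$$D_{T,\varepsilon}:=\{\xi\in\mathbb R^m:s(\xi)\ge-\varepsilon\mathbb 1,\ s_i(\xi)\le0\ \ \forall i\in T\}.$$

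For each index set $T$, these compact sets decrease to $D_{T,0}$ as $\varepsilon\downarrow0$. There are finitely many index sets. We can thus fix $\varepsilon>0$, independently of $\lambda$, such that $D_{T,\varepsilon}\ne\emptyset$ always implies $D_{T,0}\ne\emptyset$.

The facets in $T$ then have a common point, hence a common vertex. Since $D$ is simple, the normals of the facets through this vertex are linearly independent. So $D$ has a point near the vertex at which exactly the inequalities in $T$ are active. By (10), the complement of $T$ is generated.

*General polytopes.* Put $k:=m+2$. For an index set $U$ with $|U|=k$, let $Z_U\subset\mathbb R^U$ be the linear span of the restrictions $s_U(\xi)$, $\xi\in\mathbb R^m$. Its dimension is at most $m+1$. We can therefore choose $a\ge\mathbb 1$ with $a_U\notin Z_U$ for all such $U$. Then choose $\varepsilon>0$ smaller than all the distances from $a_U$ to $Z_U$ in the maximum norm.

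If $T$ contained such a set $U$, then (13) would give

$$\|a_U+s_U(\lambda)/t\|_\infty\le\varepsilon,$$

which is impossible. Hence $|T|\le k-1$.

We now add sets that generate the complements of all nonempty sets $T$ of this size. The construction is the standard random one (compare [3, Section 3.2]). Form a set by including each index independently with probability $1/k$. For given $T$ and $i\notin T$, it contains $i$ and avoids $T$ with probability at least

$$\frac1k\Big(1-\frac1k\Big)^{k-1}>\frac1{ek}.$$

There are at most $N^k$ pairs $(T,i)$. Draw $r:=\lceil ek^2\ln N\rceil$ such sets independently. The probability that some pair is served by none of them is less than $N^ke^{-r/(ek)}\le1$. So a suitable family exists, and we add its nonempty members to the $R_j$. Finally, $r\le3k^2\ln N$ because $k\ge3$ and $N\ge2$. ■

Theorems 11, 14 and 15 prove parts (a) and (b) of Theorem 4.

**Remarks**

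- These programs also meet the conditions listed in [7, Section 3] for convergence of the level method on a box containing $D$. The domain has interior points, and the supergradients can be chosen bounded by Lemma 12. The normals of the domain cuts are bounded on the box by (12).

- There is an exact statement that involves no norm. Suppose only that Assumption 1 holds and that every bounded subproblem has an optimal solution. Such a solution minimizes the corresponding $L_w$, so again $\operatorname{dom}\varphi=\pi(W)$. By Theorem 11 and Lemma 12, the least $p$ among analytic programs with these two properties and dual domain $D$ is $\operatorname{rc}(D)$, for every $D$.

- The lower bound is caused by attainment. Replacing the block constraints of $(P_R)$ by the single constraint $\sum_ie^{u_i}\le N+1$ preserves both Assumption 1 and the dual domain $D$.

## 5 Polynomial and Infinitely Differentiable Programs

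### 5.1 Polynomial Programs

Polynomials of any degree need as many block constraints as linear functions do.

**Proposition 16** *For $q=1,2$ we have $p_q^{\rm pol}(D)=\operatorname{xc}(D)$, and a linear program attains this value.*

*Proof.*
Consider an admissible polynomial program with domain $D$. By Lemma 7(c) there is $w^0\in W$ whose support contains the supports of all points of $W$. Put

$$E^+:=\{(\lambda,\mu)\in E_{w^0}:\mu\ge0\}.$$

By Lemma 7(a), $W\subset E^+$.

Let $w\in E^+$ be nonnegative with the same support as $w^0$. Then $L_w$ is constant along $V_w$. By (4), its restriction to any line in $V_w^\perp$ is a convex polynomial that is not affine. Such a polynomial tends to $+\infty$ in both directions. So the lower level sets of $L_w$ in $V_w^\perp$ contain no ray and are compact. Hence $w\in W$.

For any $w\in E^+$ with $\pi(w)>0$, this argument applies to all points of the half-open segment $[w^0,w)$. Since $D$ is closed, $\pi(w)\in D$. Thus

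$$\pi(E^+)\cap\operatorname{int}\mathbb R^m_+=D.$$

So $D$ is both open and closed in the convex set $\pi(E^+)$, and the two sets coincide. As $E^+$ is cut out of an affine space by $p$ inequalities, $\operatorname{xc}(D)\le p$.

Conversely, take an extension of $D$ with $p=\operatorname{xc}(D)$ inequalities. Introducing their slacks $\mu$ and eliminating the other auxiliary variables gives

$$D=\{\lambda: c+G^\top\lambda+H^\top\mu=0\text{ for some }\mu\in\mathbb R^p_+\}.$$

Minimize $\langle c,x\rangle$ under the coupling constraints $Gx\le\mathbb 1$ and the block constraints $Hx\le0$. By Farkas' lemma the dual domain is $D$, and $x=0$ solves every bounded subproblem. The value $\sigma_q(\lambda)$ is the distance from $-c-G^\top\lambda$ to the closed convex cone $H^\top\mathbb R^p_+$. It is attained and convex in $\lambda$, so the program is admissible. ■

### 5.2 Infinitely Differentiable Programs

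Theorems 9 and 11 have no counterpart for $C^\infty$ data.

**Proposition 17** *Every nonempty closed convex set $X\subset\mathbb R^m_+$ is the dual domain of a program with $n=m+1$, $p=0$, affine $g$ and $f\in C^\infty$ that is admissible for both norms.*

*Proof.*
By [1] there is a convex $C^\infty$ function $\rho\ge0$ on $\mathbb R^m$ whose zero set is $X$. For $z=(y,t)\in\mathbb R^m\times\mathbb R$ put

$$r(z):=\rho(y)-t,\qquad K:=\{z:r(z)\le0\}.$$

We first construct a convex $f\in C^\infty$ whose gradient maps onto the closed set $K$.

Choose a nondecreasing $C^\infty$ function $\alpha$ on $(0,\infty)$ that vanishes on $[1,\infty)$ and tends to $-\infty$ at $0$. The set $\{(\alpha(\tau),\tau):\tau>0\}$ is a complete nondecreasing curve. It is therefore the graph of $\partial\beta$ for a closed convex function $\beta$ [8, Theorem 24.3]. This function is nondecreasing and has the domain $(-\infty,0]$. Put

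$$\psi(z):=\tfrac12\|z\|_2^2+\beta(r(z)),\qquad f:=\psi^*.$$

The function $\psi$ is closed and strongly convex with domain $K$. So $f$ is finite, convex and differentiable. Since $r$ takes negative values, the chain rule for subdifferentials applies. It shows that $z=\nabla f(x)$ if and only if

$$z+\tau\nabla r(z)=x,\qquad r(z)-\alpha(\tau)=0 \tag{14}$$

for some $\tau>0$. As $\alpha$ maps onto $(-\infty,0]$, the range of $\nabla f$ is exactly $K$.

The Jacobian of (14) with respect to $(z,\tau)$ is

$$\begin{pmatrix}Q&\nabla r\\ \nabla r^\top&-\alpha'\end{pmatrix},\qquad Q:=I+\tau\nabla^2r\succ0.$$

It is invertible, because $\nabla r\ne0$ makes the Schur complement $-\alpha'-\nabla r^\top Q^{-1}\nabla r$ negative. By the implicit function theorem, $f\in C^\infty$.

Take $g_i(x)=-x_i-1$ for $i=1,\dots,m$. Then

$$\varphi(\lambda)=-\psi(\lambda,0)-\langle\lambda,\mathbb 1\rangle,$$

so $\operatorname{dom}\varphi=X$. Moreover, $\nabla L_w(x)=\nabla f(x)-(\lambda,0)$. Hence $\sigma_q(\lambda)$ is the distance from $(\lambda,0)$ to $K$. It is convex in $\lambda$, and (1) is attained because $\nabla f$ maps onto $K$. For the same reason the subproblem is solvable for each $\lambda\in X$. Assumption 1 is trivial for $p=0$. ■

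This completes the proof of Theorem 4.

### 5.3 Comparing the Classes

**Corollary 18** *Let $D\subset\operatorname{int}\mathbb R^m_+$ be a full-dimensional affine copy of the polytope named below, and let $q\in\{1,2\}$.*

*(a) For the perfect matching polytope of the complete graph on an even number $\nu\ge4$ of nodes,*

$$p_q^{\rm pol}(D)=2^{\Omega(\nu)},\qquad p_1^{\rm an}(D)=O(\nu^4),\qquad p_2^{\rm an}(D)=O(\nu^5).$$

*(b) For the correlation polytope $\operatorname{conv}\{zz^\top:z\in\{0,1\}^\nu\}$, we have $p_q^{\rm an}(D)\ge1.5^\nu$, whereas $p_q^\infty(D)=0$.*

*(c) For every $N$-gon, $p_q^{\rm an}(D)=\Theta(\log N)$. If its vertex coordinates are algebraically independent, then $p_q^{\rm pol}(D)\ge\sqrt{2N}$.*

*Proof.*
We combine Theorem 4 with known bounds.

(a) Here $\operatorname{xc}(D)=2^{\Omega(\nu)}$ by [10], and $\operatorname{rc}(D)=O(\nu^4)$ by [11] (see [3, Lemma 3.1]). Also $m\le\nu^2$ and $N\le2^\nu+\nu^2$.

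(b) Here $\operatorname{rc}(D)\ge1.5^\nu$ by [6] together with [3, Lemma 2.10].

(c) Polygons are simple, and all $N$-gons have the same rectangle covering number. It is at least $\log_2N$, since different vertices belong to different collections of the sets $C_j$. It is $O(\log N)$, since the regular $N$-gon has extension complexity $O(\log N)$. This is a result of Ben-Tal and Nemirovski; see [4, Theorem 2]. The bound $\operatorname{xc}(D)\ge\sqrt{2N}$ for algebraically independent coordinates is [4, Theorem 3]. ■

**Remarks**

- The saving concerns constraints only. The program $(P_R)$ has $N$ variables, which is exponential in case (a). In general many variables are unavoidable. By (8), an admissible analytic program with $p=O(\log N)$, whose domain is an $N$-gon with algebraically independent vertex coordinates, has $n=\Omega(\sqrt{N/\log N})$.

- We have not decided whether $p_2^{\rm an}(D)=\operatorname{rc}(D)$ also holds for polytopes that are not simple.
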